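\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Taming Mixed-Integer Programs:\\ Tame Subadditive Networks Are Lift-and-Project Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tame subadditive duals have been proposed as a way to apply backpropagation to mixed-integer programs, including the training of binarized neural networks. We determine the power of such duals when they are networks of subadditive neurons. On mixed-binary programs, the neurons of any family definable in an o-minimal structure are polynomially simulated by lift-and-project cuts, and each such cut is a single hard-sigmoid neuron. Hence one three-piece activation is optimal among all tame ones, up to a polynomial, and an optimal tame dual can be built from a branch-and-bound tree in time polynomial in its size.

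Taming nevertheless has an exponential price. There is a program with $n$ binary variables that one rounding neuron solves, and on which every tame architecture needs $2^n/n^{O(1)}$ neurons to close any constant fraction of the integrality gap. With two general integer variables, no number of neurons suffices. These results rest on a structure theorem: in a definable additive monoid, all but boundedly many terms of a sum may be given arbitrary non-negative real coefficients.
\end{abstract}

\section{Introduction}
The success of gradient-based training has prompted many attempts to extend it to discrete problems, such as the training of binarized neural networks (BNNs) and mixed-integer programs (MIPs) in general. Subadditive duality \citep{blair,guzelsoy} suggests a route, because the dual of a MIP is an optimization problem over functions, and functions can be parametrized and trained. \citet{aspman} proposed to use duals that are \emph{tame}, that is, definable in an o-minimal structure, so that the non-smooth calculus of \citet{bolte} applies. The main question they left open is how efficiently such duals can be constructed.

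A trainable parametrization has to stay subadditive as its weights change. The natural way to ensure this is to compose non-decreasing subadditive neurons, as in the subadditive neural networks of \citet{chetelat}. Their neurons, like the classical Chv\'atal functions, are built on rounding, which is not tame. One might hope that a well-chosen tame activation, with enough depth and width, could take its place.

Here, we determine what all such choices can achieve. Fix any definable family of subadditive neurons, and allow arbitrary real weights, depth and width.
\begin{itemize}
\item On mixed-binary programs, these networks are polynomially simulated by the lift-and-project cuts of \citet{balas}. Conversely, the hard sigmoid simulates a cut exactly with one neuron, and every other non-convex activation does so approximately (Theorem~\ref{thm:main}). This gives an efficient construction of optimal tame duals from branch-and-bound trees (Corollary~\ref{cor:construct}).
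\item On a one-sample regression problem with $n$ binary weights, these networks need $2^n/n^{O(1)}$ neurons to close any constant fraction of the integrality gap, although one rounding neuron closes all of it. On some bounded programs with two general integer variables, they never improve on the linear relaxation (Theorem~\ref{thm:price}).
\end{itemize}

Our argument proceeds through a new fact of tame geometry. The epigraph of a subadditive neuron is an additive monoid. We show that in a definable monoid, integrality matters for only boundedly many terms of any sum, and that a greedy rule finds these terms (Theorem~\ref{thm:monoid}). The statement is reminiscent of the Shapley--Folkman lemma \citep{starr} and of the theorem of \citet{khovanskii} on finitely generated semigroups, but it fails for the monoid $\BN$, and its proof depends on o-minimality.

The conversion of branching trees into lift-and-project cuts is known \citep{dash,basu}, and we include its short proof. Exponential lower bounds for lift-and-project proofs go back to \citet{dash}; see \citet{sheshadri} for stronger systems. Those bounds also hold for Chv\'atal--Gomory rounding, so they cannot separate tame neurons from rounding. Our hard instance is a variant of the one of \citet{jeroslow}.

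\section{Background}
We first recall the subadditive dual, then define the networks and the proofs that we compare, and finally list the facts from tame topology that we use.

\paragraph{Subadditive dual}
For a regular cone $K$ with dual cone $K^*$, consider the conic MIP
\begin{equation}\label{eq:mip}
z^*=\inf\{c^Tx+c'^Ty:\ Ax+Gy\succeq_K b,\ x\in\BN^n,\ y\ge0\}.
\end{equation}
It is linear if $K$ is an orthant, and \emph{mixed-binary} if the inequalities $-x_j\ge-1$ are among its rows.

All subadditive functions in this paper are Lipschitz and vanish at the origin. For such a function and $s,t>0$, we have $f(su)\le\lfloor s/t\rfloor f(tu)+O(t)$. This gives the classical limits
\begin{equation}\label{eq:limits}
\bar f(u):=\lim_{t\downarrow0}\frac{f(tu)}t=\sup_{t>0}\frac{f(tu)}t,
\qquad
\lim_{t\to\infty}\frac{f(tu)}t=\inf_{t>0}\frac{f(tu)}t .
\end{equation}
We identify an affine function $g$ with the inequality $g\ge0$. If $f$ is subadditive and non-decreasing with respect to $K$, then
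\[
g_f(x,y)=\sum_jf(A^j)x_j+\sum_l\bar f(G^l)y_l-f(b)
\]
is valid for \eqref{eq:mip}, where $A^j$ and $G^l$ denote columns. We say that $f$ \emph{certifies} $g$ if all coefficients of $g-g_f$, including the constant term, are non-negative. The function $f$ is \emph{dual feasible} if $f(A^j)\le c_j$ and $\bar f(G^l)\le c'_l$ for all $j,l$. It then certifies $c^Tx+c'^Ty-f(b)$, so $f(b)\le z^*$. The subadditive dual maximizes $f(b)$ over such $f$.

\paragraph{Subadditive networks}
A \emph{gate} is a coordinatewise non-decreasing subadditive function $\varphi:\BR^r\to\BR$.

\begin{definition}[Tame architecture]
A tame architecture is a family $\CG=\{\varphi_\theta\}$ of gates on $\BR^r$ such that $(\theta,u)\mapsto\varphi_\theta(u)$ is definable in an o-minimal expansion of the real field.
\end{definition}

\begin{definition}[Network]
A $\CG$-network is a finite sequence of functions of the right-hand side $u$, the last of which is its output. Each is one of the following:
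\begin{itemize}
\item an input $\lambda^Tu$, with $\lambda\in K^*$;
\item a sublinear gate of any arity, applied to earlier functions;
\item a \emph{neuron}: a gate of $\CG$, applied to earlier functions.
\end{itemize}
\end{definition}

Every function in a network is subadditive and non-decreasing with respect to $K$. Only neurons are counted, so non-negative linear layers, ReLUs and max-pooling are free. The networks that we construct use only linear layers and neurons. They are therefore definable and Lipschitz, as backpropagation requires \citep{bolte}.

An \emph{activation} is a non-decreasing, $1$-Lipschitz, subadditive function $\sigma:\BR\to\BR$. It defines the \emph{residual gate}
\[
H_\sigma(u_1,u_2)=u_2+\sigma(u_1-u_2),
\]
and we call an $\{H_\sigma\}$-network a $\sigma$-network. Tame examples are $\tanh(\max\{t,0\})$ and the hard sigmoid $\clip(t)=\min\{\max\{t,0\},1\}$. The residual gates of all piecewise-linear activations with at most $p$ segments form a tame architecture $\CG_p$. Here each neuron has its own trainable slopes and breakpoints, in the spirit of \citet{aspman}.

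\paragraph{Lift-and-project proofs}
A \emph{lift-and-project proof} is a sequence of affine functions. The axioms are $1$, $x_j$, $y_l$, and $\lambda^T(Ax+Gy-b)$ for $\lambda\in K^*$. Every other line is a non-negative combination of earlier lines, or follows by a \emph{cut}:
\begin{equation}\label{eq:cut}
\text{from }\ g+\alpha x_j\ \text{ and }\ g+\beta(1-x_j),\ \text{ where }\alpha,\beta\ge0,\ \text{ infer }\ g.
\end{equation}
Lines may be reused, coefficients are arbitrary reals, and only cuts are counted. Every line is valid for \eqref{eq:mip}.

A \emph{decision tree} branches at each inner node on $x_j=0$ or $x_j=1$, for a variable not yet queried. Each leaf determines a face of $[0,1]^n$. We write $\binom n{\le k}=\sum_{i\le k}\binom ni$, which is at most $(n+1)^k$.

\paragraph{Tame topology}
We use the following standard facts about an o-minimal expansion of the real field \citep[Chapters 3, 4 and 7]{dries}.
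\begin{itemize}
\item The finite members of a definable family of sets have bounded size.
\item The boundary of a definable set has empty interior. A definable set with empty interior is nowhere dense.
\item If a definable $X\subseteq\BR^{d-1}\times\BR$ has empty interior, then so does the set of points of $\BR^{d-1}$ over which $X$ has an infinite fibre.
\item A definable function on $\BR^{d}$ is $C^1$ on a dense open definable set.
\end{itemize}

\section{Main Result}
We begin by showing that the subset sums of suitably ordered vectors cannot all lie close to a definable hypersurface. For a linear form $\nu$, a finite list of vectors $B$, and a non-empty compact convex set $Q$, put
\[
|B|_\nu=\sum_{v\in B}|\nu(v)|,\qquad |Q|_\nu=\max_Q\nu-\min_Q\nu .
\]
The width $|Q|_\nu$ is additive under Minkowski sums. The zonotope $Z(B)=\sum_{v\in B}[0,v]$ has width $|B|_\nu$.

\begin{definition}[Ladder]
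A $(C,D)$-ladder of length $m$ in $\BR^d$ consists of lists $B_1,\dots,B_m$, called blocks, and a non-empty compact convex set $Q$. Each block has at most $D$ vectors and spans $\BR^d$, and for every $\nu$ and $i$,
\[
|Q|_\nu\le C|B_i|_\nu,\qquad |B_j|_\nu\le C|B_i|_\nu\quad\text{for all }j>i .
\]
\end{definition}

\begin{proposition}\label{prop:escape}
Let $\mathcal X$ be a definable family of subsets of $\BR^d$ with empty interior, and let $C,D$ be positive integers. There is an $m$ such that, for every $X\in\mathcal X$ and every $(C,D)$-ladder of length at least $m$, some subset sum $u$ of the vectors in the blocks satisfies $(u+Q)\cap X=\emptyset$.
\end{proposition}

\begin{proof}
We use induction on $d$. For $d=0$ the set $X$ is empty, and $m=0$ works. Let $d\ge1$, and let $\pi:\BR^d\to\BR^{d-1}$ forget the last coordinate.

\emph{Grouping the last blocks.} Let $N\ge1$ bound the size of every finite fibre $X\cap\pi^{-1}(w)$ with $X\in\mathcal X$. Define $m_N,\dots,m_1$, in this order, by
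\[
m_i=1+C(1+m_{i+1}+\dots+m_N),
\]
and let $R=m_1+\dots+m_N$. Split the last $R$ blocks of the ladder into consecutive groups $\Gamma_1,\dots,\Gamma_N$, where $\Gamma_i$ is the concatenation of $m_i$ blocks. For $0\le i\le N$ put
\[
Q_i=Q+Z(\Gamma_{i+1})+\dots+Z(\Gamma_N).
\]
If $B$ is a block of $\Gamma_i$ and $\nu\ne0$, then $|Q_i|_\nu\le(m_i-1)|B|_\nu$ and $|B|_\nu>0$. Taking the block with the smallest $|B|_\nu$, we obtain
\begin{equation}\label{eq:wider}
|Q_i|_\nu<|\Gamma_i|_\nu\qquad\text{for }\nu\ne0\text{ and }1\le i\le N.
\end{equation}

\emph{Avoiding the singularities.} For $1\le i\le N$, let $\xi_i(w)$ be the $i$-th smallest last coordinate in the fibre of $X$ over $w$, if that fibre is finite and has at least $i$ points. Otherwise let $\xi_i(w)=0$. Where $\xi_i$ is differentiable, the tangent space to its graph is the kernel of the non-zero form
\[
\nu_{i,w}(z)=z_d-\nabla\xi_i(w)^T\pi(z).
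\]
Call a point of $\BR^{d-1}$ \emph{regular} if it has a neighbourhood on which the fibres of $X$ are finite, every $\xi_i$ is $C^1$, and the sign of $\nu_{i,w}(v)$ is constant in $w$ for every $i$ and every $v\in\Gamma_i$. By the facts listed above, the regular points form a dense open set. Its complement $Y$ is given by a fixed first-order formula in the parameters of $X$ and the at most $RD$ vectors of the groups. Thus $Y$ belongs to a definable family $\mathcal Y$ of sets with empty interior, which depends only on $\mathcal X$, $C$ and $D$.

Let $m'$ be the length given by the induction hypothesis for $\mathcal Y$ and the constants $(C(1+R),D)$, and set $m=m'+R$. The projections of the first $m'$ blocks, together with $\pi(Q_0)$, form a ladder with these constants. Hence these blocks have a subset sum $u_0$ such that $U=\pi(u_0+Q_0)$ consists of regular points. Since $U$ is convex, the signs above are constant on $U$. Over $U$, the set $X$ is covered by the graphs of $\xi_1,\dots,\xi_N$.

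\emph{Avoiding the graphs one at a time.} Suppose that $u_{i-1}+Q_{i-1}$ lies in $u_0+Q_0$ and misses the first $i-1$ graphs. Let $a^+$ be the sum of those $v\in\Gamma_i$ with $\nu_{i,w}(v)>0$ on $U$, and let $a^-$ be the sum of the others. Then
\[
\nu_{i,w}(a^+-a^-)=|\Gamma_i|_{\nu_{i,w}}\qquad\text{for all }w\in U.
\]
Both sets $u_{i-1}+a^\pm+Q_i$ lie in $u_{i-1}+Q_{i-1}$. Suppose that both meet the graph of $\xi_i$, at points $z^\pm$. The mean value theorem on the segment from $\pi(z^-)$ to $\pi(z^+)$ gives a $w\in U$ with $\nu_{i,w}(z^+-z^-)=0$. But $z^+-z^-\in a^+-a^-+Q_i-Q_i$, so \eqref{eq:wider} gives $\nu_{i,w}(z^+-z^-)>0$, a contradiction.

We can therefore choose $u_i=u_{i-1}+a^\pm$ so that $u_i+Q_i$ misses the first $i$ graphs. The subset sum $u_N$ is as required.
\end{proof}

A \emph{monoid} is a set $E\subseteq\BR^d$ with $0\in E$ and $E+E\subseteq E$.

\begin{theorem}[Tame monoids]\label{thm:monoid}
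For every definable family of monoids in $\BR^d$ there is an integer $k$ with the following property. For every member $E$, every $n$, and all $v_1,\dots,v_n\in E$, there is a decision tree such that at each leaf
\begin{equation}\label{eq:leaf}
|I|\le k\qquad\text{and}\qquad\sum_{i\in I}v_i+\sum_{j\in J}t_jv_j\in E\quad\text{for all real }t_j\ge0 .
\end{equation}
Here $I$ is the set of variables fixed to $1$, and $J$ is the set of variables not queried. The tree has at most $\binom n{\le k}$ leaves. For monoids that are Boolean combinations of $p$ half-spaces, one can take $k=2^{O(d)}p^2$.
\end{theorem}

\begin{proof}
Put $C=d2^d$. For each $1\le e\le d$, the boundaries of the sets $T^{-1}(E)$, with $T:\BR^e\to\BR^d$ linear and $E$ in the family, form a definable family of sets with empty interior. Let $m\ge1$ satisfy Proposition~\ref{prop:escape} for all these families and the constants $(C,d)$. Set $k=d^2m$.

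\emph{The tree.} Along each path we maintain a current block, which is initially empty. We stop if $dm$ blocks have been closed, or if no unqueried vector is non-zero. Otherwise we query an unqueried $x_j$ whose vector $v_j$ is farthest from the span of the current block. If the answer is $1$, we append $v_j$ to the block. After either answer, if the block is non-empty and its span contains all unqueried vectors, we close it and start an empty one.

Each queried vector lies outside the span of the current block. So blocks are linearly independent, and $|I|\le d\cdot dm=k$. A leaf is determined by $I$, which bounds the number of leaves.

\emph{A closed block dominates later vectors.} Let $B=(b_1,\dots,b_e)$ be a closed block with Gram--Schmidt vectors $b_i^*$, and let $v$ be unqueried when $B$ is closed. By the greedy choice, $v$ and the $b_l$ with $l>i$ are within distance $\|b_i^*\|$ of the span of $b_1,\dots,b_{i-1}$. Hence
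\[
v=\sum_{i\le e}\mu_ib_i^*,\qquad b_l=b_l^*+\sum_{i<l}\mu_{li}b_i^*,\qquad|\mu_i|,|\mu_{li}|\le1 .
\]
The sums $S_l=\sum_{i\le l}|\nu(b_i^*)|$ thus satisfy $S_l\le2S_{l-1}+|\nu(b_l)|$, and so
\begin{equation}\label{eq:dominate}
|\nu(v)|\le S_e\le2^d|B|_\nu\qquad\text{for every }\nu .
\end{equation}

\emph{The leaves.} If all unqueried vectors are zero, then \eqref{eq:leaf} is clear. Otherwise there are $dm$ closed blocks, and their spans form a decreasing chain of non-zero subspaces. So $m$ consecutive blocks $B_1,\dots,B_m$ have the same span $L$, and $L$ contains $v_j$ for all $j\in J$.

By Carath\'eodory's theorem we may assume that at most $d$ of the $t_j$ are non-zero. Since $E+v_j\subseteq E$, we may also assume that $t_j<1$. Let $q=\sum_{j\in J}t_jv_j$. By \eqref{eq:dominate}, the blocks $B_1,\dots,B_m$ and the segment $Q=[0,q]$ form a $(C,d)$-ladder in $L$. Proposition~\ref{prop:escape} gives a subset sum $u$ of these blocks such that $[u,u+q]$ misses the boundary of $E\cap L$ in $L$. As $u\in E$, it follows that $u+q\in E$. Adding those $v_i$ with $i\in I$ that were not used in $u$ proves \eqref{eq:leaf}.

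\emph{The polyhedral case.} Now the boundary of $E\cap L$ in $L$ lies in at most $p$ affine hyperplanes of $L$, and we choose the subset sum $u$ uniformly at random. Fix one of the hyperplanes, with normal form $\nu$, and let $\delta=\min_i\max_{v\in B_i}|\nu(v)|>0$. The set $u+Q$ meets the hyperplane only if $\nu(u)$ lies in a fixed interval of length $|Q|_\nu\le Cd\delta$.

By the Littlewood--Offord inequality of \citet{erdos}, a random subset sum of reals, at least $m$ of which have absolute value at least $\delta$, lies in a given half-open interval of length $\delta$ with probability at most $1/\sqrt m$. Thus $u+Q$ meets the boundary with probability at most $p(Cd+1)/\sqrt m$, and $m=p^2(Cd+1)^2+1$ suffices.
\end{proof}

The next step is the known passage from trees to cuts \citep{dash,basu}, in the form that we need.

\begin{proposition}\label{prop:tree}
Let $P$ be a finite set of affine functions that includes $1$ and all $x_j$ and $1-x_j$. Suppose that $g+\rho$ is a non-negative combination of $P$ for some constant $\rho\ge0$. Suppose also that a decision tree with $\ell$ leaves has the property that $g\ge0$ at every real solution of $P$ whose $x$ lies in the face of a leaf. Then $g$ can be derived from $P$ with $\ell-1$ cuts.
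\end{proposition}

\begin{proof}
For a node of the tree, let $\Delta$ be the sum of $x_j$ over the variables fixed to $0$ and of $1-x_j$ over those fixed to $1$. At a leaf, $g+\Lambda\Delta$ is a non-negative combination of $P$ for some $\Lambda\ge0$. If $P$ has a solution with $\Delta\le0$, this is Farkas' lemma. If not, then $\Lambda'\Delta-1$ is such a combination for some $\Lambda'\ge0$, and we add $\rho$ times it to $g+\rho$.

Since $\Delta$ is itself a non-negative combination of $P$, one $\Lambda$ serves for all leaves. At a node that branches on $x_j$, one cut derives $g+\Lambda\Delta$ from the lines $g+\Lambda\Delta+\Lambda x_j$ and $g+\Lambda\Delta+\Lambda(1-x_j)$ of its children. At the root, $\Delta=0$.
\end{proof}

The epigraphs of the gates of a tame architecture $\CG$ form a definable family of monoids. We write $k(\CG)$ for its constant in Theorem~\ref{thm:monoid}. The epigraph of a gate of $\CG_p$ is a Boolean combination of at most $2p$ half-spaces in $\BR^3$, so we can take $k(\CG_p)=O(p^2)$.

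\begin{theorem}[Tame networks and lift-and-project]\label{thm:main}
Consider a mixed-binary program \eqref{eq:mip} and an inequality $g$.
\begin{enumerate}
\item[(A)] Let $\CG$ be a tame architecture and $k=k(\CG)$. If a $\CG$-network with $s$ neurons certifies $g$, then $g$ has a lift-and-project proof with at most $s\binom n{\le k}$ cuts.
\item[(B)] If $g$ has a lift-and-project proof with $s$ cuts, then a $\clip$-network with at most $s$ neurons certifies $g$.
\item[(C)] Fix any non-convex activation $\sigma$. If the proof in (B) is rational, with encoding length $L$ including its multipliers, then for $0<\varepsilon<1$ a $\sigma$-network with $O\big(s(L+\log\frac1\varepsilon)^2\big)$ neurons certifies $g+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) We derive $g_f$ for each function $f$ of the network in turn. At the end, $g$ follows by adding axioms. For an input, $g_f$ is an axiom. Otherwise $f=\varphi\circ F$, where $F=(f_1,\dots,f_r)$ consists of earlier functions. Put $a_j=F(A^j)$ and $a'_l=(\bar f_1(G^l),\dots,\bar f_r(G^l))$. Since $\varphi$ is Lipschitz, \eqref{eq:limits} gives $\bar f(G^l)=\bar\varphi(a'_l)$. We thus have the $r$ lines
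\begin{equation}\label{eq:premises}
\sum_ja_jx_j+\sum_la'_ly_l\ge F(b),
\end{equation}
and we must derive
\[
g_f=\sum_j\varphi(a_j)x_j+\sum_l\bar\varphi(a'_l)y_l-\varphi(F(b)).
\]

If $\varphi$ is sublinear, let $\mu$ be a subgradient at $F(b)$. Then $\mu\ge0$, and $\mu^Tv\le\varphi(v)=\bar\varphi(v)$ for all $v$, with equality at $F(b)$. So $g_f$ is $\sum_i\mu_ig_{f_i}$ plus a non-negative combination of the variables, and no cut is needed.

Now let $\varphi\in\CG$. Let $P$ consist of \eqref{eq:premises}, the bounds $0\le x\le1$ and $y\ge0$, and the constant $1$. By monotonicity, subadditivity and \eqref{eq:limits}, every real solution of \eqref{eq:premises} with $y\ge0$ satisfies
\begin{equation}\label{eq:chain}
\varphi(F(b))\le\varphi\Big(\sum_ja_jx_j\Big)+\sum_l\bar\varphi(a'_l)y_l .
\end{equation}
Apply Theorem~\ref{thm:monoid} to the epigraph of $\varphi$ and the vectors $v_j=(a_j,\varphi(a_j))$. On the face of each leaf, \eqref{eq:leaf} says that
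\begin{equation}\label{eq:relaxed}
\varphi\Big(\sum_ja_jx_j\Big)\le\sum_j\varphi(a_j)x_j ,
\end{equation}
even for fractional $x$. Together, \eqref{eq:chain} and \eqref{eq:relaxed} give $g_f\ge0$ at every solution of $P$ in that face.

It remains to check the first hypothesis of Proposition~\ref{prop:tree}. With its constant terms dropped, $P$ forces $x=0$, $y\ge0$ and $\sum_la'_ly_l\ge0$. These imply $\sum_l\bar\varphi(a'_l)y_l\ge\varphi(\sum_la'_ly_l)\ge0$. By Farkas' lemma, $g_f+\rho$ is therefore a non-negative combination of $P$ for large $\rho$. Proposition~\ref{prop:tree} now derives $g_f$ with fewer than $\binom n{\le k}$ cuts.

(B) Axioms are certified by inputs, including the zero function, and non-negative combinations by linear layers. For cuts we use the following observation. Suppose that $f_0$ and $f_1$ certify $h_0$ and $h_1$, where
\begin{equation}\label{eq:pair}
h_1-h_0=\alpha x_j-\beta(1-x_j),\qquad\alpha,\beta>0 .
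\end{equation}
Since $H_\sigma$ is non-decreasing and $H_\sigma(t,t)=t$, for every $\tau>0$ the scaled neuron $\frac\beta\tau H_\sigma(\frac\tau\beta f_1,\frac\tau\beta f_0)$ certifies
\begin{equation}\label{eq:neuron}
h_0+\frac\beta\tau\Big(\sigma\big(\tau+\tau\alpha/\beta\big)\,x_j-\sigma(\tau)\Big).
\end{equation}
In a cut \eqref{eq:cut} we may assume $\alpha,\beta>0$, as otherwise $g$ is already a premise. Take $h_1=g+\alpha x_j$, $h_0=g+\beta(1-x_j)$, $\sigma=\clip$ and $\tau=1$. Then \eqref{eq:neuron} equals $g$.

(C) A subadditive function that is linear on both half-lines is convex. Replacing $\sigma(t)$ by $t+\sigma(-t)$ only swaps the arguments of $H_\sigma$, so we may assume that $\sigma$ is not linear on $\BR_+$. Choose $\kappa$ strictly between the infimum and the supremum of $\sigma(t)/t$ over $t>0$. By \eqref{eq:limits}, $\sigma(t)-\kappa t$ attains a positive maximum over $\BR_+$ at some $\tau>0$. Choose $\kappa'$ with $\kappa<\kappa'<\sigma(\tau)/\tau$, so that $0<\kappa<\kappa'<1$.

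With this $\tau$, the term added to $h_0$ in \eqref{eq:neuron} is at most $-\kappa'\beta$ at $x_j=0$, and at most $\kappa\alpha$ at $x_j=1$. After adding multiples of $x_j$ and $1-x_j$, one neuron thus takes any pair as in \eqref{eq:pair} to
\begin{equation}\label{eq:biased}
h_0+\kappa\alpha x_j-\kappa'\beta(1-x_j).
\end{equation}
We amplify the bias $\kappa'-\kappa$ by a majority vote. Consider a cut \eqref{eq:cut} with $\alpha,\beta>0$. For integers $t,i\ge0$ with $t+i\le N$, put
\begin{align*}
\Pi_{t,i}(\eta)&=\Pr\big[i+\mathrm{Binomial}(t,\eta)>(\kappa+\kappa')N/2\big],\\
h_{t,i}&=g+\alpha\,\Pi_{t,i}(\kappa)\,x_j+\beta\big(1-\Pi_{t,i}(\kappa')\big)(1-x_j).
\end{align*}
Each $h_{0,i}$ is a premise of the cut. The lines $h_{t,i}$ and $h_{t,i+1}$ either coincide, in which case they equal $h_{t+1,i}$, or form a pair of the type \eqref{eq:pair}. In the second case, \eqref{eq:biased} applied to this pair is $h_{t+1,i}$, because $\Pi_{t+1,i}=(1-\eta)\Pi_{t,i}+\eta\Pi_{t,i+1}$. So at most $N^2$ neurons certify $h_{N,0}$. By Hoeffding's inequality, adding multiples of $x_j$ and $1-x_j$ then gives
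\[
g+(\alpha+\beta)e^{-(\kappa'-\kappa)^2N/2}.
\]
Do this for every cut. A cut adds this error to the larger error of its premises, and a combination multiplies errors by at most the sum of its multipliers. The final error is at most $2^{O(L)}e^{-(\kappa'-\kappa)^2N/2}$, so $N=O(L+\log\frac1\varepsilon)$ suffices.
\end{proof}

\begin{corollary}\label{cor:construct}
On a mixed-binary program, every dual value attained by a dual feasible $\CG$-network with $s$ neurons is matched by a dual feasible $\clip$-network with at most $s(n+1)^{k(\CG)}$ neurons.

Suppose further that the program is linear and rational, and that its relaxation has a finite optimum. Given a branch-and-bound tree on single variables, with $\ell$ leaves, that proves a rational bound $z^*\ge\gamma$, one can construct a dual feasible $\clip$-network with $f(b)\ge\gamma$ and at most $\ell-1$ neurons, in time polynomial in $\ell$ and the input length.
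\end{corollary}

\begin{proof}
The first claim combines (A) and (B). For the second, apply Proposition~\ref{prop:tree} to $g=c^Tx+c'^Ty-\gamma$, and then (B). The multipliers are found by linear programming at each leaf.
\end{proof}

This is an output-sensitive construction of a tame Lipschitz dual, of the kind asked for by \citet{aspman}: its cost is polynomial in the size of the tree, which is also the shape of the network. It applies to their formulation of BNN training with a linear loss, once the strict inequalities are given a margin and the variables are shifted to be non-negative.

We now compare tame neurons with rounding. For even $n\ge2$ and $M=2^n$, consider the mixed-binary linear program
\begin{equation}\label{eq:hard}
\min\Big\{y:\ y\ge\Big|M\Big(\sum_{j=1}^nx_j-\frac n2\Big)-1\Big|,\ x\in\{0,1\}^n\Big\}.
\end{equation}
It fits a linear unit with binary weights to a single sample. Its optimum is $1$, and that of its relaxation is $0$. Write its first two rows as $y+M\sum_jx_j\ge Mn/2+1$ and $y-M\sum_jx_j\ge-Mn/2-1$. The single rounding gate
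\begin{equation}\label{eq:round}
f(u)=\frac{u_1+u_2}2+\dist\Big(\frac{u_1-u_2}2,\,M\BZ\Big)
\end{equation}
is then dual feasible, with $f(b)=1$.

\begin{theorem}[The price of taming]\label{thm:price}
Let $\CG$ be a tame architecture and $k=k(\CG)$.
\begin{enumerate}
\item[(A)] Every dual feasible $\CG$-network for \eqref{eq:hard} with $s$ neurons has
\[
f(b)\le s\,(n+1)\binom n{\le k}2^{-n}.
\]
In particular, there is an absolute constant $c_0>0$ such that $f(b)\le s(n+1)2^{-n/2}$ whenever $\CG=\CG_p$ with $p\le c_0\sqrt n$.
\item[(B)] For any program \eqref{eq:mip}, every dual feasible $\CG$-network has $f(b)\le c^Tx+c'^Ty$ at each point of the continuous relaxation with $x\in(\BN\cup[k,\infty))^n$. In particular, the program
\[
\min\{y:\ |2x_1-2x_2-1|\le y\le1,\ x_1,x_2\in\{0,\dots,k+1\}\}
\]
has optimum $1$, and every dual feasible $\CG$-network for it has $f(b)\le0$.
\end{enumerate}
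\end{theorem}

\begin{proof}
(A) By Theorem~\ref{thm:main}, $y-f(b)$ has a lift-and-project proof with $T\le s\binom n{\le k}$ cuts. Every line is valid for \eqref{eq:hard}, so its coefficient of $y$ is non-negative. For a set $S$ of $n/2$ indices and $j\notin S$, put
\[
x^{S,j}=\one_S+e_j/M .
\]
We claim that after $t$ cuts, all but at most $t$ sets $S$ are \emph{alive}, meaning that every line so far is non-negative at $(x^{S,j},2t/M)$ for all $j\notin S$. These points lie in the relaxation, so they satisfy the axioms, and non-negative combinations preserve the claim.

Let the next cut be on $x_i$. If its conclusion does not involve $y$, it holds at all vertices of the cube, hence on the whole cube, and no set is lost. Otherwise scale the conclusion to $y-h(x)$, and let $h_j$ be the coefficient of $x_j$ in $h$. Let $S$ be alive. For $j\ne i$, the $i$-th coordinate of $x^{S,j}$ is $0$ or $1$, so the conclusion agrees there with one of its premises. Hence $h(x^{S,j})\le2t/M$. Thus $S$ can be lost only if $i\notin S$ and $h(x^{S,i})>2(t+1)/M$. In that case
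\begin{equation}\label{eq:outside}
h_j<h_i-2\qquad\text{for all }j\notin S\cup\{i\}.
\end{equation}
Validity gives $h(\one_S+e_i)\le M-1$, and therefore
\[
0<h(x^{S,i})=\Big(1-\frac1M\Big)h(\one_S)+\frac1Mh(\one_S+e_i)\le\Big(1-\frac1M\Big)\big(h(\one_S)+1\big).
\]
So $h(\one_S)>-1$. Validity also gives $h(\one_S+e_i-e_j)\le1$ for $j\in S$, whence
\begin{equation}\label{eq:inside}
h_j>h_i-2\qquad\text{for all }j\in S.
\end{equation}
By \eqref{eq:outside} and \eqref{eq:inside}, $S=\{j\ne i:h_j>h_i-2\}$. So the cut loses at most one set, which proves the claim.

If $T<\binom n{n/2}$, some set is alive at the end, and $f(b)\le2T/M$. Otherwise $T\ge2^n/(n+1)$, while $f(b)\le1$. In both cases $f(b)\le(n+1)T2^{-n}$. The statement about $\CG_p$ follows from $k(\CG_p)=O(p^2)$ and $\binom n{\le n/10}\le2^{n/2}$.

(B) Let $\varphi\in\CG$. Apply Theorem~\ref{thm:monoid} to $k+1$ copies of a vector $(a,\varphi(a))$, and follow the path on which every answer is $1$. Some copy remains unqueried, so $\varphi(ta)\le t\varphi(a)$ for all real $t\ge k$. The same holds for $t\in\BN$ by subadditivity. Hence \eqref{eq:relaxed} holds at the given point. By \eqref{eq:chain} and induction along the network, this point satisfies $g_f\ge0$ for every function $f$ of the network; sublinear gates are handled as in Theorem~\ref{thm:main}. Dual feasibility now gives the bound. For the displayed program, take $x=(k+\frac12,k)$ and $y=0$.
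\end{proof}

Part (A) is tight up to a polynomial factor, since the complete branching tree gives an optimal $\clip$-network with at most $2^n-1$ neurons. It also shows that tameness cannot be weakened to local tameness in Theorem~\ref{thm:main}(A). Up to scaling, \eqref{eq:round} is one fixed gate, with finitely many linear pieces on every bounded set, and simulating it takes at least $2^n/(n+1)$ cuts.

\section{An Example}
We illustrate the results on three small cases. First, consider one binary weight and the program $\min\{y:y\ge|2x-1|\}$. With $g=y-1$, its rows $y+2x\ge1$ and $y-2x\ge-1$ are the lines $g+2x$ and $g+2(1-x)$. One cut derives $g$, and Theorem~\ref{thm:main}(B) turns it into
\[
f(u_1,u_2)=u_2+\min\{\max\{u_1-u_2,0\},2\}.
\]
Here $f(2,-2)=0$, $\bar f(1,1)=1$ and $f(1,-1)=1$, so this function with three linear pieces is an optimal dual.

Second, let $\sigma$ be an activation that is concave on $\BR_+$, and let $a_1\ge\dots\ge a_n>0$. Query the variables in this order, and stop at the first $i$ with $x_i=1$. Since $\sigma(t)/t$ is non-increasing,
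\[
\sigma\Big(a_i+\sum_{j>i}t_ja_j\Big)\le\sigma(a_i)+\frac{\sigma(a_i)}{a_i}\sum_{j>i}t_ja_j\le\sigma(a_i)+\sum_{j>i}t_j\sigma(a_j)
\]
for all real $t_j\ge0$. Only the largest term has to be integral. Theorem~\ref{thm:monoid} says that every tame gate behaves in this way, with a constant number of terms in place of one.

Third, take the example of \citet{guzelsoy} that \citet{aspman} use, with $X_1,X_2$ as its integer variables:
\[
\min\big\{\tfrac12X_1+2Y_1+Y_2:\ X_1-\tfrac32X_2+Y_1-Y_2=b,\ X\in\BN^2,\ Y\ge0\big\}.
\]
On the feasible set, the objective equals $\frac b2+\frac34X_2+\frac32(Y_1+Y_2)$. For $b\in\BN+\frac14$ we must have $Y_1+Y_2\ge\frac14$, and the optimum is $\frac b2+\frac38$. Once $b\ge k(\CG)$, Theorem~\ref{thm:price}(B) applies to the point with $X_1=b$ and all other variables zero. However it is trained, a dual feasible $\CG$-network then gives at most the linear-programming bound $\frac b2$.

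\section{Conclusions and Limitations}
We have identified tame subadditive networks on mixed-binary programs with lift-and-project proofs. Optimal tame duals can be constructed as efficiently as branching on variables allows, and no tame activation improves on the hard sigmoid by more than a polynomial. Giving up rounding costs an exponential factor for binary variables, and it costs strong duality for general integer variables.

The lower bounds concern networks that are subadditive gate by gate. They do not apply to networks whose subadditivity has to be established separately, or to activations whose complexity grows quickly with the instance. Indeed, replacing $M\BZ$ by $M\BN\cup[Mn,\infty)$ in \eqref{eq:round} gives an optimal dual with $O(n)$ segments. Theorem~\ref{thm:price} shows that subexponential networks need $\Omega(\sqrt n)$ segments in some neuron, and we have not determined the threshold. The hard instance has coefficients of $O(n)$ bits, and the bound is on the dual value rather than on certificates of infeasibility. Finally, our results describe what networks can represent and how to build them from a tree. Whether backpropagation finds a good network when a small one exists remains open.

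\end{document}
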